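# Scanning for nonrandom missing data with a continuous instrument that is only locally valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguli & Todem (2021) showed that scanning over dichotomizations of a continuous instrument gives an asymptotically normal estimator under nonrandom nonresponse. Their theorem needs the instrument to be excluded from the propensity over its whole range. We show that exclusion on unknown intervals is enough. If the propensity changes with the instrument at finitely many unknown points, our estimator is root-$n$ normal and attains the efficiency bound of an analyst who knows those points. Root-$n$ normality persists if the instrument is valid and relevant only on $k$ unknown intervals filling more than half of its range. In that model the minimax error has exact order $\min[1,\{k^3/(n\log(ek))\}^{1/2}]$, and a local scan attains it without knowledge of $k$. The fraction one half cannot be lowered.

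## 1. Introduction

When the chance of observing an outcome depends on the outcome itself, the observed data do not determine its distribution. A common remedy is a nonresponse instrument, a variable that predicts the outcome but has no direct effect on response (Wang *et al.*, 2014).

Let $y$ be the outcome, $\delta$ the indicator that it is observed, $u$ a vector of $p$ covariates and $z$ a continuous instrument. Write $x=(u,z)$. In the exponential tilting model of Kim & Yu (2011), as used by Shao & Wang (2016), the odds of nonresponse are $\exp\{g(u)+\gamma y\}$ with $g$ unspecified. Ganguli & Todem (2021) estimate the target parameter from each dichotomization of $z$ and integrate over the threshold. Their main result, Theorem 4, states that the integrated estimator is root-$n$ normal.

Other work has refined this model while retaining the exclusion of $z$. Shetty *et al.* (2021) derived the efficient score. Lee *et al.* (2026) developed cross-fitted orthogonal equations for data integration. For a parametric propensity, Bücker (2026) studied instruments of vanishing relevance. Instrument search (Chen *et al.*, 2021; Zhao *et al.*, 2021) allows the identity of the instrument to be unknown, but some variable must still be excluded over its entire range.

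That requirement is strong for a variable such as age, the instrument in the application of Ganguli & Todem. Willingness to report income may shift at certain ages, or drift during part of working life. We therefore consider

$$
\pi(y,x)=\mathrm{pr}(\delta=1\mid y,x)=[1+\exp\{g(u,z)+\gamma y\}]^{-1}, \tag{1}
$$

and call an interval $J$ *valid* if $g(u,z)$ does not depend on $z\in J$, up to null sets. The valid intervals are unknown, and $g$ may be a different function of $u$ on each. The earlier model is the case in which the whole range is valid.

We extend the normality theorem to (1), with an explicit variance that equals or approaches the efficiency bound for known valid intervals. We also determine the exact minimax cost of having $k$ such intervals. As far as we know, neither result has been obtained before.

Several ingredients are borrowed. Majority rules, voting and oracle properties are known for linear models with finitely many instruments, some invalid (Kang *et al.*, 2016; Guo *et al.*, 2018; Windmeijer *et al.*, 2019). Sun & Wüthrich (2022) allow a discrete instrument for a treatment effect to be valid for only some pairs of values. That estimating break points need not affect a limit law is familiar from Bai & Perron (1998). Our voting function is the Fourier device of Jin & Cai (2007), and a similar logarithmic gain occurs for normal means with shifted outliers (Kotekal & Gao, 2024). We adapt by intersecting confidence sets (Goldenshluger & Nemirovski, 1997) and fit nuisance functions on separate folds (Newey & Robins, 2018). The lower bound applies moment matching (Lepski *et al.*, 1999) to the generators of two Lévy processes.

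## 2. The scanning method

We observe $n$ independent copies of $(x,\delta,\delta y)$, with $x\in[0,1]^p\times[0,1]$. The target is $\theta=E\{\eta(y,x)\}$ for a known real function $\eta$, and $\gamma$ lies in a known compact interval $\Gamma$. For $t\in\Gamma$, put

$$
w_t(x)=\frac{E(1-\delta\mid x)}{E(\delta e^{ty}\mid x)}.
$$

Then $w_\gamma=e^g$. Every pair $(t,\log w_t)$ reproduces the law of the observed data, so all information on $\gamma$ comes from the valid intervals.

Let $E_J$ denote expectation given $z\in J$, and define

$$
w_{Jt}(u)=\frac{E_J(1-\delta\mid u)}{E_J(\delta e^{ty}\mid u)},\quad
\mu_{Jt}(u)=\frac{E_J(\delta\eta e^{ty}\mid u)}{E_J(\delta e^{ty}\mid u)},\quad
Q_Jh(u)=\frac{E_J\{(1-\delta)h(x)\mid u\}}{E_J(1-\delta\mid u)},
$$

$$
\rho_{Jt}=\delta e^{ty}w_{Jt}-(1-\delta),\qquad
\varphi_{Jt}=\delta\eta(1+e^{ty}w_{Jt})-\mu_{Jt}\rho_{Jt}.
$$

Given $N$ observations with $z\in J$, we estimate each $E_J(A\mid u)$ by a piecewise polynomial least squares fit $\sum_iW_i(u)A_i$. The degree is $\lfloor s\rfloor$ and the pieces are cubes of side $b=1/\lceil N^{1/(s+p)}\rceil$, where $s$ is the smoothness in Condition 2. In the numerator of $Q_Jh(u)$, the $i$th response is $(1-\delta_i)h(u,z_i)$. A safeguard described in the Appendix keeps the fits bounded.

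Split the sample into four equal folds. Compute $\hat w_{Jt}$ from fold 1, and $\hat\mu_{Jt}$ and $\hat Q_J$ from fold 2. Substitution gives $\hat\rho_{Jt}$ and $\hat\varphi_{Jt}$.

**Scanning and voting.** For $m=2,4,8,\ldots$ with $m\le n^{1/2}$, divide $[0,1]$ into $m$ equal cells. Dichotomize each cell $J$ at its midpoint $\xi$, and set

$$
h=1\{z>\xi\},\qquad T_t=(h-\hat Q_Jh)\hat\rho_{Jt},\qquad S_J(t)=N^{1/2}\bar T_t/\hat\sigma_t.
$$

Here $\bar T_t$ is the average over the $N$ observations of fold 4 in $J$. The quantity $\hat\sigma_t^2$ is the sample variance over those of fold 3, truncated to a fixed compact subinterval of $(0,\infty)$. With $\omega=\{(\log m)/2\}^{1/2}$, define

$$
K_m(S)=\int_{-1}^1(1-|\tau|)e^{\omega^2\tau^2/2}\cos(\omega\tau S)\,d\tau,\qquad
V_m(t)=\frac1m\sum_JK_m\{S_J(t)\}.
$$

If $S\sim N(M,1)$, then $EK_m(S)=H(\omega M)$, where $H(a)=\{\sin(a/2)/(a/2)\}^2$. Thus $V_m(t)$ estimates the fraction of cells whose statistic has mean within about $1/\omega$ of zero, which is finer than any single cell can resolve. Let

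$$
\mathcal C_m=\{t\in\Gamma: V_m(t)\ge1/2,\ \text{and } |S_J(t)|\le m^2\text{ for at least half of the cells}\}.
$$

Intersect these sets successively, starting from the largest $m$. Let $\check\gamma$ be the smallest point of the last nonempty intersection, or any point of $\Gamma$ if there is none.

Next let $m_*$ be the power of two in $[n^{1/2}\log n,\,2n^{1/2}\log n)$, and call the cells of length $1/m_*$ *fine*. The estimator $\check\theta$ is the average of $\hat\varphi_{J\check\gamma}$ over fold 4, where $J$ is the fine cell containing the observation.

**Selecting valid intervals.** To obtain a normal limit we select intervals, using fold 3 alone. A run of consecutive fine cells is *flat at $t$* if their fits $\hat w_{Jt}$, recomputed from fold 3, are all within $1/\log n$ of one another in $L_2(du)$. There are two rules.

- *Rule A.* Find a smallest set of fine cells, and a value $\tilde\gamma$, such that every run left after deleting those cells is flat at $\tilde\gamma$. Delete their immediate neighbours as well, and select the remaining runs.
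- *Rule B.* Fix a power of two $m$, and let $\tilde\gamma$ be $\check\gamma$ computed from fold 3. Select the cells of length $1/m$ that are flat at $\tilde\gamma$, joining two neighbours whenever their union is flat at $\tilde\gamma$.

**Combining the intervals.** Given disjoint valid intervals $J_1,J_2,\ldots$, put $\bar u=(u,j)$ if $z\in J_j$, and $\bar u=x$ otherwise. Write $Qf=E(f\mid\bar u,\delta=0)$ and

$$
\rho=\delta/\pi-1,\qquad \mu=Q\eta,\qquad \varphi=\delta\eta/\pi-\mu\rho,\qquad v=E(1/\pi\mid x,\delta=0).
$$

With $\mathcal Tf=\{f-Q(f/v)/Q(1/v)\}/v$, the optimal instruments are

$$
h_1=\mathcal T E(y\mid x,\delta=0),\qquad h_2=\mathcal TE\{(\eta-\mu)/\pi\mid x,\delta=0\}. \tag{2}
$$

They vanish outside the intervals. They are determined by the intervals and by the six functions $f_x(x)E(A\mid x)$, where $f_x$ is the density of $x$ and

$$
A\in\{1-\delta,\ \delta e^{\gamma y},\ \delta ye^{\gamma y},\ \delta\eta e^{\gamma y},\ \delta e^{2\gamma y},\ \delta\eta e^{2\gamma y}\}. \tag{3}
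$$

Estimate these six functions on fold 3 by weighted histograms of side $1/\lceil\log n\rceil$, with $\tilde\gamma$ in place of $\gamma$. Truncate them to fixed bounded ranges, keeping the first two away from zero. With the selected intervals, this gives $\hat h_1$ and $\hat h_2$.

Partition $[0,1]$ into the selected intervals and the remaining fine cells, and form $\hat\rho_t$ and $\hat\varphi_t$ piece by piece. Put $\hat a_j=\hat h_j-\hat Q_J\hat h_j$ on each selected $J$, and $\hat a_j=0$ elsewhere. Let $U(t)$ and $\Theta(t)$ be the respective averages of

$$
\hat a_1\hat\rho_t\qquad\text{and}\qquad\hat\varphi_t-\hat a_2\hat\rho_t
$$

over fold 4, averaged again over the four cyclic rotations of the folds. Finally, $\hat\gamma$ is the root of $U$ nearest to the $\tilde\gamma$ of the first rotation, or that $\tilde\gamma$ if there is no root, and $\hat\theta=\Theta(\hat\gamma)$.

## 3. Theory

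Conditions 1 and 2 in the Appendix concern overlap, moments and smoothness in $u$. Condition 3 requires at most $k$ valid intervals, filling more than half of the range, on which $z$ moves the outcome. Let $\mathcal P_k$ be the class of laws satisfying (1) and these three conditions with fixed constants, and put

$$
\epsilon_{n,k}=\min\left[1,\left\{\frac{k^3}{n\log(ek)}\right\}^{1/2}\right].
$$

**Theorem 1.** *There is a constant $C$ such that, for all sufficiently large $n$ and every $k\ge1$,*

$$
\sup_{\mathcal P_k}E\big(|\check\gamma-\gamma|+|\check\theta-\theta|\big)\le C\epsilon_{n,k}.
$$

The estimators do not use $k$. There is no lower bound on the sizes of the violations or on the lengths of individual intervals. The next theorem shows that the rate is exact, including its logarithm.

**Theorem 2.** *Let $\eta=y$, let $[0,1]$ lie in the interior of $\Gamma$, and let the constants in Conditions 1–3 be sufficiently large. There is $c>0$ such that, for all sufficiently large $n$, every $k\ge1$ and all estimators $\gamma_n,\theta_n$,*

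$$
\sup_{\mathcal P_k}E|\gamma_n-\gamma|\ge c\epsilon_{n,k},\qquad
\sup_{\mathcal P_k}E|\theta_n-\theta|\ge c\epsilon_{n,k}.
$$

*These bounds hold even if the intervals are required to cover the whole range. If their total length is only required to be at least $1/2$, neither parameter is identified.*

Uniformly consistent estimation is therefore possible if and only if $k=o\{(n\log n)^{1/3}\}$.

We now turn to the limit law. For a given family of valid intervals, define

$$
I=E(h_1^2\rho^2),\qquad B=E\{(1-\delta)(\eta-\mu-h_2)y\},\qquad
\Sigma=\mathrm{var}(\varphi-h_2\rho)+B^2/I.
$$

**Theorem 3.** *Fix a law satisfying (1) and Conditions 1 and 2. Consider either of the following cases.*

*(a) The function $g$ is a step function of $z$ with exactly $k$ pieces, whose endpoints do not depend on $u$. No $w_t$ with $t\ne\gamma$ is such a function with at most $k$ pieces. The $J_j$ are the pieces of $g$, $I>0$, and Rule A is used.*

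*(b) The law belongs to $\mathcal P_k$, and Rule B is used with $m\ge4k$. The $J_j$ are the maximal valid intervals whose endpoints are multiples of $1/m$.*

*Then, writing $\mathbb P_n$ for the sample average,*

$$
\begin{aligned}
\hat\gamma-\gamma&=-\mathbb P_n(h_1\rho)/I+o_p(n^{-1/2}),\\
\hat\theta-\theta&=\mathbb P_n\{\varphi-\theta-(h_2+Bh_1/I)\rho\}+o_p(n^{-1/2}).
\end{aligned}\tag{4}
$$

*Hence $n^{1/2}(\hat\theta-\theta)\to N(0,\Sigma)$ in distribution. The variance $\Sigma$ is the semiparametric efficiency bound when the $J_j$ are known to be valid. It is consistently estimated by the sample variance of the summands of $\Theta(\hat\gamma)$ plus $\Theta'(\hat\gamma)^2/U'(\hat\gamma)$.*

*In case (b), as $m\to\infty$, $\Sigma$ converges to the bound for an analyst who knows every valid interval.*

Case (a) with $k=1$ is the model of Ganguli & Todem. Its identification hypotheses then hold as soon as one threshold gives a profiled equation with a unique, simple root. Allowing for unknown breaks thus costs no asymptotic variance at a law that has none. For general $k$, the uniqueness hypothesis in (a) is necessary to identify $\gamma$ even when $k$ is known, because every pair $(t,\log w_t)$ fits the data.

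## 4. Discussion

The following binary example shows why the scan must be local. Let $x$ be uniform and, for a bounded function $\psi$, let

$$
\mathrm{logit}\,\mathrm{pr}(\delta=0\mid x)=\psi(z),\qquad
\mathrm{pr}(y=1\mid x,\delta=1)=q(z)=(1+z)/3. \tag{5}
$$

Then $w_t=e^\psi/\{1+(e^t-1)q\}$. Suppose $\gamma=0$ and $\psi=a1\{z>1/2\}$ with $a>0$. For $t\le0$, $w_t$ is nondecreasing and nonconstant, so its weighted averages on the two sides of any threshold differ. Every root of every global threshold equation is therefore positive, and averaging these roots cannot remove the bias from even one break.

Theorem 1 is uniform whereas Theorem 3 is pointwise, and no single estimator can have both properties. In (5), take $\gamma=0$ and $\psi=an^{-1/2}1\{z>1/2\}$. These laws are contiguous to the one with $\psi=0$, where $h_1=(z-1/2)/6$, and their score is $-a1\{z>1/2\}\rho/2$. By Le Cam's third lemma, expansion (4) gives $n^{1/2}\hat\gamma$ a limiting mean that is a nonzero multiple of $a$. Since $a$ is arbitrary, its normalized maximal risk over $\mathcal P_2$ diverges.

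Our regularity conditions and those of Ganguli & Todem are not nested. We require bounded design densities and more moments. We treat expectations $E(\eta)$, which include the outcome mean for which their proofs are written, and smooth functions of several expectations follow from (4). The procedure uses $s$ and bounds on the constants in the conditions. We have not studied its numerical performance.

## Appendix

*Key regularity conditions*

**Condition 1.** The parameter $\gamma$ is interior to $\Gamma$. The density of $x$ lies in $[1/C_0,C_0]$, and $\mathrm{pr}(\delta=1\mid x)\in[1/C_0,1-1/C_0]$. The envelope

$$
F=1+\delta(1+y^2)(1+|\eta|)\sup_{t\in\Gamma}(1+e^{ty})
$$

satisfies $E(F^r\mid x)\le C_r$ for every integer $r\ge1$.

**Condition 2.** For some $s>p$, the conditional density $f(z\mid u)$ and the regressions $E(A\mid u,z)$, for $A\in\{1-\delta,\delta e^{ty},\delta ye^{ty},\delta\eta e^{ty}\}$, have Hölder norm of order $s$ in $u$ at most $C_0$, uniformly in $z$ and $t\in\Gamma$.

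**Condition 3.** There are at most $k$ disjoint valid intervals of total length at least $1/2+1/C_0$. On each, with $G_t(x)=E\{e^{(t-\gamma)y}\mid x,\delta=0\}$, the ratio

$$
\frac{G_t(u,z')-G_t(u,z)}{(t-\gamma)(z'-z)}
$$

has a constant sign and modulus at least $1/C_0$, for all $u$, $t\ne\gamma$ and $z'\ne z$. For every $u$, the total variation of $g(u,\cdot)$ on $[0,1]$ is at most $C_0k$.

The ratio condition holds for logistic and homoscedastic normal regressions whose bounded predictor has a $z$-derivative of one sign, bounded away from zero. The variation bound is used only to estimate $\theta$.

*Safeguard.* Let $P(u)$ be the vector of monomials in the rescaled coordinates of a cube, and let $L$ be a large constant. A fit is kept if:

- on every cube, $(Nb^p)^{-1}\sum P(u_i)P(u_i)^{T}$ has smallest eigenvalue at least $1/L$, and $(Nb^p)^{-1}\sum F_i\le L$;
- the fitted values of $E_J(1-\delta\mid u)$ and $E_J(\delta e^{ty}\mid u)$ are at least $1/L$ for all $u$ and $t$.

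Otherwise we set $\hat w=1$, $\hat\mu=0$ and $\hat Q=0$. Empty averages are zero. All truncation ranges in §2 are wide enough to contain the corresponding population values.

## Supplemental Material: Proofs of the technical results

Constants $c,C$ do not depend on $n$, $k$, $m$ or the particular law, and $\|\cdot\|$ is the $L_2(du)$ norm. Model (1) gives, for integrable $f$,

$$
E\{\delta e^{g+\gamma y}f(y,x)\mid x\}=E\{(1-\delta)f(y,x)\mid x\}.
$$

By Condition 1 and Jensen's inequality, $E(\delta e^{ty}\mid x)$, $w_t$, $w_{Jt}$ and $G_t=w_\gamma/w_t$ lie in $[c,C]$. Also $w_{Jt}$ is uniformly Lipschitz in $t$. We control suprema over $t$ by

$$
\sup_\Gamma|f|\le C\int_\Gamma(|f|+|f'|)\,dt. \tag{S1}
$$

When working with a partition into intervals of length at least $1/m_*$, we condition on which interval contains each $z_i$. Different intervals and folds are then independent. By Chernoff's inequality, every count lies between $cn|J|$ and $Cn|J|$, except with probability $O\{\exp(-n^{1/3})\}$. This exceptional event is negligible in all bounds below, because $\Gamma$ is bounded and the estimators of $\theta$ are bounded by $C\mathbb P_nF$.

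**Lemma 1.** *Consider fits based on $N$ observations in $J$, and put $\beta=N^{-s/(s+p)}$. Let $h$ be nonrandom with $|h|\le1$. The following hold uniformly in $J,u,t,h$.*

*(i) The functions $\hat w_{Jt}$, $1/\hat w_{Jt}$ and $\hat\mu_{Jt}$, their first two $t$-derivatives, and $\hat Q_Jh$ are bounded by $C$.*

*(ii) The errors of $\hat w_{Jt}$, $\partial_t\hat w_{Jt}$, $\hat\mu_{Jt}$ and $\hat Q_Jh$ at $u$ have mean $O(\beta)$ and $2r$th moment $O(\beta^r)$, for each fixed integer $r\ge1$.*

*Proof.* For a kept fit, $|W_i(u)|\le C/(Nb^p)$, and $W_i(u)=0$ unless $u_i$ is in the cube of $u$. Hence $\sum_i|W_i(u)|F_i\le C$, which proves (i).

We have $b^s\asymp(Nb^p)^{-1}\asymp\beta$, and the density of $u$ given $z\in J$ lies in $[c,C]$. Rosenthal's inequality and a union bound over cubes show that, for large $L$, the first part of the safeguard fails with probability $O(N^{-r})$ for every $r$.

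Condition on design points $u_i$ for which the eigenvalue bounds hold and every cube contains at most $LNb^p$ points. By Condition 2, all the regressions being fitted have bounded Hölder norm. This includes $u'\mapsto E_J\{(1-\delta)h(u,z)\mid u'\}$ with the first argument of $h$ held fixed. The weights reproduce polynomials, so each linear fit has bias $O(b^s)$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, its centred part has $2r$th moment $O\{(\sum_iW_i^2)^r\}=O(\beta^r)$.

The centred part of a denominator is a polynomial on each cube, so its supremum there is controlled by its values at finitely many points. Together with (S1) and a union bound, this shows that the second part of the safeguard also fails with probability $O(N^{-r})$ for every $r$.

On a kept fit, each quantity in (ii) is a smooth function of the linear fits. A first-order Taylor expansion gives the moment bounds. A second-order expansion gives the bounds on the means. The failure event is negligible by the Cauchy–Schwarz inequality. ∎

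In particular, $\hat\rho_{Jt}$, $\hat\varphi_{Jt}$ and their first two $t$-derivatives are bounded by $CF$.

Put $e_t=\hat w_{Jt}/w_{Jt}-1$, so that $\hat\rho_{Jt}=(1+e_t)\rho_{Jt}+(1-\delta)e_t$. Both $\rho_{Jt}$ and $(1-\delta)(h-Q_Jh)$ have mean zero given $u$ and $z\in J$. With the fits held fixed, it follows for every $J$ that

$$
E_J\{(h-\hat Q_Jh)\hat\rho_{Jt}\}
=E_J\{(1+e_t)(h-Q_Jh)\rho_{Jt}\}+E_J\{(1-\delta)e_t(Q_Jh-\hat Q_Jh)\}, \tag{S2}
$$

$$
E_J\hat\varphi_{J\gamma}=E_J\varphi_{J\gamma}+E_J\{(1-\delta)e_\gamma(\mu_{J\gamma}-\hat\mu_{J\gamma})\}. \tag{S3}
$$

If $J$ is valid, then $E(\rho_{J\gamma}\mid x)=0$ on $J$, so the first term in (S2) vanishes at $t=\gamma$.

**Lemma 2.** *Form $\hat\varphi_\gamma$ on a nonrandom partition into fine cells and valid runs of fine cells. Let $D=E(\hat\varphi_\gamma\mid\text{folds 1 and 2})-\theta$. If $g(u,\cdot)$ has total variation at most $V$ for all $u$, then $E|D|\le C(1+V)/m_*$.*

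*Proof.* We have

$$
E_J\varphi_{J\gamma}-E_J\eta=E_J\{\delta\eta e^{\gamma y}(w_{J\gamma}-e^g)\}.
$$

The function $w_{J\gamma}(u)$ is a weighted average of $e^{g(u,z)}$ over $z\in J$. The difference above therefore vanishes on valid intervals, and is always bounded by $C$ times the $u$-integral of the oscillation of $g(u,\cdot)$ on $J$. Its total contribution to $D$ is at most $CV/m_*$.

Let $\alpha=s/(s+p)>1/2$. The last terms of (S3) are independent across $J$. Since $e_\gamma$ and $\hat\mu_{J\gamma}$ come from independent folds, Lemma 1 shows that each has mean and second moment $O\{(n|J|)^{-2\alpha}\}$. Their weighted sum has mean $O\{(n/m_*)^{-2\alpha}\}$ and variance at most

$$
C\sum_J|J|^2(n|J|)^{-2\alpha}\le Cn^{-1}(n/m_*)^{1-2\alpha}.
$$

Both the mean and the standard deviation are $o(1/m_*)$. ∎

**Lemma 3.** *Let $d_m=\{m^3/(n\log m)\}^{1/2}$. For every law in $\mathcal P_k$ and every power of two $m$ with $4C_0k\le m\le n^{1/2}$, with probability at least $1-Cm^{-3}$,*

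$$
\gamma\in\mathcal C_m\subset[\gamma-Cd_m,\ \gamma+Cd_m].
$$

*Proof.* We may assume that $m$ exceeds a fixed constant. Terms $o(1)$ refer to $m\to\infty$ and are uniform in $n\ge m^2$. All counts are of order $n/m\ge m$. Call a cell *good* if it lies in one of the intervals of Condition 3. The fraction of good cells is at least $1/2+\varepsilon$, where $\varepsilon=1/(2C_0)$.

*Step 1: means in good cells.* Put $M_J(t)=N^{1/2}E_J(T_t)/\hat\sigma_t$, with the fits held fixed. On a good cell,

$$
E(\rho_{Jt}\mid x)=\mathrm{pr}(\delta=0\mid x)(G_t/Q_JG_t-1).
$$

Hence $E_J\{(h-Q_Jh)\rho_{Jt}\mid u\}$ is a factor in $[c,C]$ times

$$
E[\{h(z)-h(z')\}\{G_t(u,z)-G_t(u,z')\}],
$$

where $z,z'$ are independent draws given $u$, $\delta=0$ and membership of $J$. Their density is of order $m$. By Condition 3, this expectation has modulus at least $c|t-\gamma|/m$ and a sign not depending on $u$. Since $1+e_t\ge c$, identity (S2) gives

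$$
|M_J(\gamma)|\le R_J,\qquad |M_J(t)|\ge c(n/m^3)^{1/2}|t-\gamma|-R_J, \tag{S4}
$$

where $R_J=CN^{1/2}\|\hat Q_Jh-Q_Jh\|\sup_t\|e_t\|$. Lemma 1 and (S1) give $ER_J^2\le Cm^{-(s-p)/(s+p)}$.

*Step 2: expected votes in all cells.* Let $\sigma_t^2$ be the variance of $T_t$ given the fits and $z\in J$. The residual $\hat\rho_{Jt}$ equals $-1$ when $\delta=0$ and is positive otherwise, so its variance given $x$ is at least $c$. Also $E_J(h-\hat Q_Jh)^2\ge c$, because $\hat Q_Jh$ depends only on $u$. Thus $\sigma_t^2\in[c,C]$, and $E|\hat\sigma_t^2-\sigma_t^2|\le Cm^{-1/2}$.

Replacing the summands of $\bar T_t$ one at a time by normal variables gives

$$
\left|E\{e^{iaS_J(t)}\mid\text{folds 1–3}\}-e^{iaM_J(t)-a^2/2}\right|
\le C|a|^3m^{-1/2}+Ca^2|\hat\sigma_t^2-\sigma_t^2|.
$$

Since $e^{\omega^2/2}=m^{1/4}$, it follows that, for every cell and every $t$,

$$
EK_m\{S_J(t)\}=EH\{\omega M_J(t)\}+O(m^{-1/4}\log^{3/2}m).
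$$

Now use $0\le H\le1$, $1-a^2\le H(a)\le4/a^2$, (S4) and $E(\omega R_J)^2=o(1)$. For a sufficiently large constant $A$,

$$
EV_m(\gamma)\ge\tfrac12+\varepsilon-o(1),\qquad
EV_m(t)\le\tfrac12-\tfrac\varepsilon2+o(1)\quad\text{if }|t-\gamma|\ge Ad_m. \tag{S5}
$$

The votes are independent and bounded by $m^{1/4}$. Hoeffding's inequality gives, for each $t$,

$$
\mathrm{pr}\{|V_m(t)-EV_m(t)|>\varepsilon/4\}\le2\exp(-cm^{1/2}). \tag{S6}
$$

*Step 3: uniformity in $t$.* By (S1), $E\sup_t|S_J-M_J|^2\le C$. The Lipschitz constant of $S_J$ has second moment at most $Cn$. Thus, with probability at least $1-Cm^{-3}$, every $S_J$ has Lipschitz constant at most $m^2n^{1/2}$, and every good cell satisfies

$$
\sup_t|S_J(t)-M_J(t)|+R_J\le m^2.
$$

On this event, $\gamma$ meets the second requirement in the definition of $\mathcal C_m$. Any $t$ meeting that requirement has $|S_J(t)|\le m^2$ for some good cell. By (S4), it satisfies $|t-\gamma|\le Cm^{7/2}n^{-1/2}$.

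Cover $\{t\in\Gamma:Ad_m\le|t-\gamma|\le Cm^{7/2}n^{-1/2}\}$ by $O(m^8)$ of its points, with mesh $m^{-4}n^{-1/2}$. Since $|K_m'|\le m$, moving to the nearest such point changes $V_m$ by at most $1/m$. Applying (S5) and (S6) at these points and at $\gamma$ completes the proof. ∎

### Proof of Theorem 1

Let $m\ge4C_0k$ be a power of two, and suppose first that $m\le n^{1/2}$. With probability at least $1-Cm^{-3}$, the conclusion of Lemma 3 holds at $m$ and at every finer resolution used. The intersection down to $m$ then contains $\gamma$, so $\check\gamma\in\mathcal C_m$. Therefore

$$
\mathrm{pr}(|\check\gamma-\gamma|>Cd_m)\le Cm^{-3}.
$$

For $m>n^{1/2}$ this is trivial, because $d_m\ge c$ and $\Gamma$ is bounded. Summing over the powers of two from the smallest one $m_0\ge4C_0k$,

$$
E|\check\gamma-\gamma|\le Cd_{m_0}+C\sum_{m\ge m_0}d_{2m}m^{-3}\le Cd_{m_0}.
$$

With the boundedness of $\Gamma$, this gives $E|\check\gamma-\gamma|\le C\epsilon_{n,k}$.

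By Lemma 2 and a conditional variance bound, the average of $\hat\varphi_\gamma$ over fold 4 has mean absolute error at most $C\min(1,kn^{-1/2})\le C\epsilon_{n,k}$. Replacing $\gamma$ by $\check\gamma$ changes it by at most $C|\check\gamma-\gamma|\mathbb P_nF$. The expectation of this change is bounded by

$$
CE|\check\gamma-\gamma|+CE|\mathbb P_nF-EF|\le C\epsilon_{n,k}.\qquad\blacksquare
$$

### Proof of Theorem 2

The classes increase with $k$, so it suffices to treat $k\le n^{1/2}$. Put

$$
m=\lceil k/2\rceil,\quad d=\lceil\log(ek)\rceil,\quad N=2n/m,\quad
a=\tfrac14(d/N)^{1/2},\quad \Delta=\min\{1,ka/(100d)\}.
$$

Then $\Delta\ge c\epsilon_{n,k}$.

*Step 1: a submodel.* Use (5), and let $\Lambda(z)=\log\{1+(e^\Delta-1)q(z)\}$. Both $\Lambda$ and $\Lambda'$ take values in $(0,\Delta]$. The observed law is generated by either of

$$
(\gamma,g)=(0,\psi),\qquad(\gamma,g)=(\Delta,\psi-\Lambda).
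$$

In the first case $\theta=1/2$. In the second, provided $|\psi|\le2$,

$$
\theta=\frac12+\int_0^1\frac{e^\psi}{1+e^\psi}\,
\frac{q(1-q)(e^\Delta-1)}{1+(e^\Delta-1)q}\,dz\ge\frac12+c\Delta.
$$

Conditions 1 and 2 hold when $|\psi|\le2$. The ratio bound in Condition 3 holds because

$$
G_t=1+(e^{t-\gamma}-1)\frac{qe^\gamma}{1-q+qe^\gamma}.
$$

*Step 2: two priors.* Bernstein's inequality for polynomials states that $|P'(0)|\le(d/a)\max_{[-a,a]}|P|$ whenever $P$ has degree at most $d$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-a,a]$, of total variation at most $d/a$, such that

$$
\int P\,d\nu=P'(0)\qquad(\deg P\le d). \tag{S7}
$$

Let $Z_0$ be a compound Poisson process with jump intensity $\nu^+$. Let $Z_1(\tau)$ be $\tau$ plus an independent compound Poisson process with jump intensity $\nu^-$. Divide $[0,1]$ into $m$ equal cells. Under prior $j\in\{0,1\}$, put $\gamma=j\Delta$ and, on the cell with left endpoint $z_0$,

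$$
\psi(z)=Z_j\{\Lambda(z)-\Lambda(z_0)\},
$$

using independent copies on different cells.

Under either prior $g$ is a step function. Its number of jumps inside cells has mean at most $\Delta d/a\le k/100$. By Markov's inequality, $g$ has at most $k$ pieces with probability at least $49/50$.

The number of jumps in each cell is dominated by a Poisson variable of mean one. With probability $1-o(1)$, no cell has more than $n^{1/8}$ jumps. Since $an^{1/8}\to0$, we then have $|\psi|\le2$ and $|g|\le2$. Thus, with prior probability at least $49/50-o(1)$, the law belongs to $\mathcal P_k$ and its valid intervals cover the range.

*Step 3: the mixtures are close.* Condition on the $x_i$. With probability $1-o(1)$, no cell contains more than $N$ of them. The law of the observed outcomes given the $x_i$ and $\delta_i$ is the same under both priors, so only the vector of response indicators matters.

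Within a cell, the values $\psi(z_i)$ are partial sums of independent increments. The $i$th increment has the law of $Z_j(\ell_i)$, where $\ell_i$ is the increase of $\Lambda$ from the preceding design point or cell endpoint. Over all cells, $\sum_i\ell_i\le\Delta$. We replace these increments one at a time.

Hold all but one increment fixed. Let $\Phi(\zeta)$ be the probability vector of $(\delta_1,\ldots,\delta_n)$ when the remaining increment equals $\zeta$. That increment shifts at most $N$ logits. The function $\Phi$ extends holomorphically to a strip, and

$$
|1+re^{i\phi}|\ge(1+r)\cos(\phi/2)\qquad(r>0,\ |\phi|\le1).
$$

For large $n$ we have $4a\le1$. Hence, whenever $|\operatorname{Im}\zeta|\le4a$,

$$
\|\Phi(\zeta)\|_1\le\{\cos(2a)\}^{-N}\le e^{4Na^2}=e^{d/4}.
$$

Apply Cauchy's estimate on a circle of radius $4a$ about any real $\zeta$. On $[\zeta-a,\zeta+a]$, the Taylor polynomial of degree $d$ approximates $\Phi$ in $\ell_1$ norm to within

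$$
e^{d/4}\sum_{l>d}4^{-l}\le e^{-d}.
$$

The difference between the generators of $Z_0$ and $Z_1$ is

$$
\mathcal L\Phi(\zeta)=\int\{\Phi(\zeta+\xi)-\Phi(\zeta)\}\,\nu(d\xi)-\Phi'(\zeta).
$$

By (S7), it annihilates polynomials of degree at most $d$. Consequently $\|\mathcal L\Phi(\zeta)\|_1\le(d/a)e^{-d}$ for every real $\zeta$. Since $\Phi$ has bounded derivatives on the real line, differentiation in $\tau$ gives

$$
E\Phi\{Z_0(\ell)\}-E\Phi\{Z_1(\ell)\}
=\int_0^\ell E\,\mathcal L\Phi\{Z_0(\tau)+Z_1(\ell-\tau)\}\,d\tau.
$$

Summing over the replacements, the two mixtures are at $L_1$ distance at most $\Delta(d/a)e^{-d}\le1/100$.

Every test between the mixtures therefore has error probabilities summing to at least $0.99-o(1)$. Removing the exceptional prior events of Step 2 leaves a sum of at least $0.95-o(1)$. Thresholding $\gamma_n$ at $\Delta/2$, or $\theta_n$ at $1/2+c\Delta/2$, proves both risk bounds.

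*Step 4: the fraction one half.* Take $\Delta=1$ and $\psi(z)=\Lambda\{\max(z,1/2)\}$. With $\gamma=0$ the interval $[0,1/2]$ is valid, and with $\gamma=1$ the interval $[1/2,1]$ is valid. The observed laws coincide, while the means differ by Step 1. ∎

### Proof of Theorem 3

*Step 1: selection.* Lemma 1 with $r=3$, (S1) and a union bound show that, with probability tending to one, the fits from fold 3 satisfy

$$
\max_{J\text{ fine}}\sup_t\|\hat w_{Jt}-w_{Jt}\|\le1/(4\log n).
$$

Work on this event, with $n$ large. Every valid run is flat at every $t$ with $|t-\gamma|\le n^{-1/4}$. Conversely, a run that is flat at $t$ has the nonrandom property

$$
\|w_{Jt}-w_{J't}\|\le2/\log n\quad\text{for all of its fine cells }J,J'. \tag{S8}
$$

Let $J(z)$ be the fine cell containing $z$. Martingale convergence, applied to numerator and denominator, gives $w_{J(z),t}(u)\to w_t(u,z)$ boundedly and almost everywhere. Suppose that (S8) holds along a subsequence, with $t_n\to t$ and with runs converging to an interval. The Lipschitz bound in $t$ lets us replace $t_n$ by $t$. Integrating over pairs $z,z'$ then shows that $w_t$ does not depend on $z$ in the limiting interval.

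In case (a), deleting the $k-1$ cells containing the breaks leaves runs that are flat at $\gamma$. The minimal deleted set therefore has at most $k-1$ cells. Consider any sequence of such sets whose remaining runs satisfy (S8) at $t_n$. By compactness and the preceding paragraph, every limit point $t$ of $t_n$ makes $w_t$ a step function with at most $k$ pieces. Thus $t=\gamma$, which proves that $\tilde\gamma\to\gamma$ in probability.

The two neighbours of a cell containing a break have functions $w_{J\gamma}$ a fixed positive distance apart. They cannot belong to a run that is flat at $\tilde\gamma$. The minimal set must therefore meet each of these $k-1$ triples of cells, and it contains nothing else. Deleting neighbours removes every cell that contains a break. With probability tending to one, the selected intervals are valid and differ from the $J_j$ by $O(1/m_*)$.

In case (b), Theorem 1 gives $\tilde\gamma-\gamma=O_p(n^{-1/2})$. Only finitely many intervals are tested. With probability tending to one the valid ones are flat and the others are not, so exactly the $J_j$ are selected. One interval of Condition 3 has length greater than $2/m$ and so contains a cell. On that cell $E(y\mid x,\delta=0)=\partial_tG_t|_{t=\gamma}$ is strictly monotone in $z$. Hence $h_1\ne0$ and $I>0$.

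*Step 2: the instruments.* At the true $\gamma$, each histogram in (3) has integrated variance $O(n^{-1}\log^{p+1}n)$. Its mean is the cube average of the target function and converges to it in $L_2$. Replacing $\gamma$ by $\tilde\gamma$ changes it in $L_1$ by at most $C|\tilde\gamma-\gamma|\mathbb P_nF^2=o_p(1)$. After truncation, all six estimates are consistent in $L_2$.

Formula (2) involves only products, ratios with denominators bounded away from zero, and averages over the intervals. The $\hat h_j$ are therefore bounded and converge to $h_j$ in $L_2$, in probability.

*Step 3: expansion.* Condition on fold 3, so that the partition and the $\hat h_j$ are fixed. By (S2) and Lemma 1, the means of $\hat a_j\hat\rho_\gamma$ given the fits are $O_p\{n^{-s/(s+p)}\}=o_p(n^{-1/2})$. In both cases $g$ has bounded variation in $z$, so Lemma 2 shows that the mean of $\hat\varphi_\gamma$ is $\theta+o_p(n^{-1/2})$.

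Lemma 1, convergence of the selected intervals and martingale convergence on the remaining fine cells give, in $L_2$ and in probability,

$$
\hat a_j\to h_j,\quad \hat\mu_\gamma\to\mu,\quad \hat\rho_\gamma\to\rho,\quad
\hat\varphi_\gamma\to\varphi,\quad
\partial_t\hat\rho_t|_{t=\gamma}\to\delta e^{g+\gamma y}(y-Qy).
$$

Chebyshev's inequality on fold 4, applied to each rotation, yields

$$
U(\gamma)=\mathbb P_n(h_1\rho)+o_p(n^{-1/2}),\qquad
\Theta(\gamma)=\mathbb P_n(\varphi-h_2\rho)+o_p(n^{-1/2}). \tag{S9}
$$

Direct calculation gives

$$
E(\rho^2\mid x)=E(1-\delta\mid x)\,v,\qquad
E(\rho\varphi\mid x)=E\{(1-\delta)(\eta-\mu)/\pi\mid x\}.
$$

It follows from (2) that $Qh_1=Qh_2=0$ and that, whenever $Qh=0$,

$$
E(hh_1\rho^2)=E\{(1-\delta)hy\},\qquad E\{h\rho(\varphi-h_2\rho)\}=0. \tag{S10}
$$

Thus $U'(\gamma)\to E\{(1-\delta)h_1y\}=I$. Moreover,

$$
\partial_t\hat\varphi_t=(\eta-\hat\mu_t)\partial_t\hat\rho_t-(\partial_t\hat\mu_t)\hat\rho_t.
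$$

At $\gamma$ the mean of the last term tends to zero, because $\partial_t\hat\mu_t$ is bounded and $E(\rho\mid x)=0$. Hence $\Theta'(\gamma)\to B$.

The second derivatives of $U$ and $\Theta$ are bounded by $C\mathbb P_nF$. With probability tending to one, $U'\ge I/2$ on a fixed neighbourhood of $\gamma$. That neighbourhood contains exactly one root, at distance $O_p(n^{-1/2})$ from $\gamma$, and it is the root nearest to $\tilde\gamma$. Taylor expansion and (S9) now prove (4).

By (S10), the variance of the influence function is $\Sigma$. The same $L_2$ limits and derivative bounds prove consistency of its estimator.

*Step 4: efficiency.* When the $J_j$ are known, (1) is the tilting model with covariate $\bar u$. Its tangent space was found by Shetty *et al.* (2021, §3), and we recall the calculation. Perturbing the respondent subdensity, $g$ and $\gamma$ gives the centred versions of the scores

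$$
\delta f(y,x)+(1-\delta)\{E(f+\tau y\mid x,\delta=0)+e(\bar u)\}.
$$

Varying $f$ shows that a mean-zero function orthogonal to all these scores has the form $h(x)\rho$. Varying $e$ and $\tau$ then gives $Qh=0$ and $E\{(1-\delta)hy\}=0$. By (S10), the influence functions in (4) are orthogonal to every such $h\rho$, so they lie in the closed tangent space.

They are also gradients. Differentiate $E(h_1\rho)=0$ and $E(\varphi-h_2\rho)=\theta$ along a regular submodel, holding $h_1,h_2,\mu$ fixed. The derivatives through $g$ vanish because $Qh_1=Q(\eta-\mu-h_2)=0$, and those through $\gamma$ are $I$ and $B$. Solving the two resulting equations gives the influence functions in (4). They are therefore the efficient influence functions.

Finally, let $m\to\infty$ in case (b). If $z$ is interior to a maximal valid interval, the interval $J_j$ containing it increases to that interval. For almost every other $z$, $\bar u=x$ at every resolution. Thus $\mu,h_1,h_2$ converge boundedly and almost everywhere to their counterparts for the family of all maximal valid intervals. The limiting $I$ is positive by the argument in Step 1, and dominated convergence gives the convergence of $\Sigma$. ∎
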